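# The Optimal Exponent for the Cover Number of a Matrix of Small VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cover number $N_\epsilon(A)$ of a matrix $A\in[-1,1]^{m\times n}$ is the least number of $\ell_\infty$ balls of radius $\epsilon$ that cover the convex hull of its columns. Alon, Lee and Shraibman proved that $N_\epsilon(A)\le n^{O(d/\epsilon^2)}$ when $A$ has VC dimension $d$. We prove that $N_\epsilon(A)\le f(d,\epsilon)\,n^{O(d/\epsilon)}$, with an absolute constant in the exponent, and we enumerate such a cover deterministically. The exponent is optimal up to this constant. The factor $f$ is doubly exponential in $d$, which we show is unavoidable. The improvement carries over to algorithms for approximate Nash equilibria and for the densest $k$-by-$k$ combinatorial rectangle.

**Keywords and phrases** Cover number, VC dimension, Transversals, Approximate Nash equilibria

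## 1 Introduction

A bilinear objective $p^TAq$ becomes linear once the vector $Aq$ is known. To optimize it approximately over distributions $p,q$, one can guess $Aq$ to within $\epsilon$ in each coordinate and solve one linear program per guess. Let $\mathrm{conv}(A)$ be the convex hull of the columns of $A\in[-1,1]^{m\times n}$. An *$\epsilon$-net* for $A$ is a subset of $\mathbb R^m$ that comes within $\ell_\infty$ distance $\epsilon$ of every point of $\mathrm{conv}(A)$. The *cover number* $N_\epsilon(A)$ is the smallest size of an $\epsilon$-net. The cost of the method is essentially the time needed to list a net.

Alon, Lee, Shraibman and Vempala [4] used this approach for matrices of low rank. Alon, Lee and Shraibman [3, Theorem 18] then proved that
$$N_\epsilon(A)\le n^{O(d/\epsilon^2)},\qquad d=\mathrm{VC}(A),\tag{1}$$
by listing all averages of $O(d/\epsilon^2)$ columns. This generalizes the algorithm of Lipton, Markakis and Mehta [18] for approximate Nash equilibria. For fixed $d\ge2$, discrepancy theory [19, 22] supplies shorter averages and lowers the exponent to $O_d(\epsilon^{-2d/(d+1)})$. The sampling argument has also been developed for sparse matrices [8], for polynomials [10] and for scale-sensitive dimensions [2], with the same quadratic dependence on $1/\epsilon$ as in (1). For unrestricted games, Golowich [14] showed that this dependence is essentially necessary under the PCP and exponential time conjectures for PPAD.

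Our main result (Theorem 3) is that
$$N_\epsilon(A)\le \exp\big((2/\epsilon)^{O(d)}\big)\cdot n^{O(d/\epsilon)},\tag{2}$$
and that a net of this size can be listed deterministically. We also show that the exponent $d/\epsilon$ is optimal. Bound (2) improves on (1) when $n$ is large in terms of $d$ and $\epsilon$, and a condition of this kind is necessary. For fixed small $\epsilon$, the worst-case exponent is $\Theta(d/\epsilon)$ when $d\le c\log\log n/\log(1/\epsilon)$, but it is $\Theta(d/\epsilon^2)$ when $C\log\log n\le d\le\log n$.

Two earlier lines of work are close to (2). Wei and Yi [25] showed that $\Theta(\epsilon^{-1}(\log n+\log^2(1/\epsilon)))$ bits are necessary and sufficient for approximate counting in axis-parallel rectangles of a planar grid. For general VC classes, work on privacy with public data [1, 9] uses a sample of $O((d/\epsilon)\log(1/\epsilon))$ points to group the rows into a bounded number of clusters. Although these papers do not state a bound on the cover number, enumerating the samples and guessing one value per cluster gives the exponent $O((d/\epsilon)\log(1/\epsilon))$. We use this clustering in the last step of our proof.

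The sample in that argument must meet every heavy set of a set system. For general systems the logarithm in the size of such a transversal cannot be removed [17]. Our main technical contribution is to allow larger transversals and to bound how many *different* ones are needed to serve all distributions. This count has no logarithm in the exponent of $n$ (Theorem 7).

Section 4 gives two complements that avoid the large first factor of (2). One determines the worst-case value of $\log N_\epsilon(A)$ for fixed $d$, up to a factor $\log(1/\epsilon)$ in the term that does not depend on $n$. The other lists a net for any matrix in time polynomial in its cover number at a slightly finer scale.

Throughout, $0<\epsilon\le1$ and $d\ge1$. Implied constants are absolute unless they carry a subscript. Operations on matrix entries have unit cost.

## 2 Algorithmic Applications

We begin with the consequences of (2). A pair of mixed strategies is an *$\epsilon$-Nash equilibrium* if neither player gains more than $\epsilon$ by deviating. The *density* of a submatrix is the average of its entries.

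Two reductions are proved in [3, Theorems 2 and 5]. If an $\epsilon/2$-net for $A+B$ can be listed in time $t$, then an $\epsilon$-Nash equilibrium of the game $(A,B)$ can be found in time $t\cdot\mathrm{poly}(mn)$. Likewise, an $\epsilon/2$-net for $A\in[0,1]^{m\times n}$ yields a $k$-by-$k$ submatrix whose density is within $\epsilon$ of the maximum. Applying Theorem 3 to $(A+B)/2$ and to $A$, respectively, gives the following.

**Corollary 1.** *Each of the following can be found deterministically in time $\exp((2/\epsilon)^{O(d)})\,n^{O(d/\epsilon)}\,\mathrm{poly}(m)$:*

1. *an $\epsilon$-Nash equilibrium for payoff matrices $A,B\in[-1,1]^{m\times n}$ with $\mathrm{VC}(A+B)\le d$;*
2. *a $k$-by-$k$ submatrix of density within $\epsilon$ of the maximum, for $A\in[0,1]^{m\times n}$ with $\mathrm{VC}(A)\le d$.*

## 3 An Upper Bound with Exponent $O(d/\epsilon)$

We use the same notion of dimension as [3]. For real matrices it is also called the pseudo-dimension.

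**Definition 2.** A set $J$ of columns is *shattered* by $A$ if there are thresholds $(\theta_j)_{j\in J}$ such that every vector in $\{-1,1\}^J$ equals $(\mathrm{sign}(A_{ij}-\theta_j))_{j\in J}$ for some row $i$. The largest size of a shattered set is $\mathrm{VC}(A)$. The VC dimension of a set system is that of its incidence matrix, with the sets as rows.

**Theorem 3.** *Let $A\in[-1,1]^{m\times n}$ have $\mathrm{VC}(A)\le d$. Then*
$$N_\epsilon(A)\le \exp\big((2/\epsilon)^{O(d)}\big)\, n^{O(d/\epsilon)}.$$
*An $\epsilon$-net can be listed deterministically in time $\exp((2/\epsilon)^{O(d)})\,n^{O(d/\epsilon)}\,\mathrm{poly}(m)$.*

### 3.1 Set Systems

A *measure* on a finite set $V$ is a nonnegative weight function of total mass at most $1$. A *distribution* has mass exactly $1$. Given a nonempty set system $\mathcal D$ on $V$, a *$\delta$-transversal* for a measure $p$ is a subset of $V$ that meets every $D\in\mathcal D$ with $p(D)\ge\delta$. It need not lie in the support of $p$.

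We use three standard facts.

* **(F1)** (Sauer–Shelah; see [20].) A system of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ti$ traces on $t$ points. This sum is at most $(t+1)^d$, and at most $\xi^{-d}(1+\xi)^t$ for every $0<\xi\le1$. For $t\ge d$ it is at most $(et/d)^d$.
* **(F2)** ([15, 11].) In a system of VC dimension at most $d$, every distribution has a $\delta$-transversal of size $O((d/\delta)\ln(2/\delta))$, for $0<\delta\le1$.
* **(F3)** (Hoeffding's inequality and conditional expectations; see [5].) Given $M$ subsets of $V$ and $0<\eta<1$, there is a multiset of $O(\eta^{-2}\log(M+2))$ points whose uniform distribution $\mu$ satisfies $\big|\mu(G)-|G|/|V|\big|\le\eta$ for each given set $G$. It can be found deterministically in time $\mathrm{poly}(|V|,M,1/\eta)$.

The usual subgraph construction turns a matrix into a set system.

**Lemma 4.** *Let $A\in[-1,1]^{m\times n}$, $b=\lceil4/\epsilon\rceil$ and $V=[n]\times[b]$. For $i\in[m]$ put*
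$$F_i=\{(j,t)\in V: A_{ij}\ge-1+2t/b\}.$$
*The system $\mathcal F=\{F_1,\dots,F_m\}$ has VC dimension at most $\mathrm{VC}(A)$. If $p$ is a distribution on $[n]$ and $\bar p$ is its product with the uniform distribution on $[b]$, then*
$$0\le (Ap)_i-\big(2\bar p(F_i)-1\big)\le\epsilon/2\qquad\text{for all }i.\tag{3}$$

*Proof.* If $t<t'$, every $F_i$ that contains $(j,t')$ also contains $(j,t)$. Hence the points of a shattered set belong to distinct columns. These columns are shattered by $A$, with thresholds slightly below the numbers $-1+2t/b$.

The set $F_i$ has $\lfloor b(A_{ij}+1)/2\rfloor$ points with first coordinate $j$. Averaging over $j$ gives (3). ∎

### 3.2 Shrinking the Ground Set

In this subsection and the next, $\mathcal D$ is a system of VC dimension at most $d$ on a set $V$ of $n$ points, given as a list of distinct sets. Fix $0<\delta\le1$ and put $k=\lceil2000d/\delta\rceil$.

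For $z\in V^{2k}$ write $D|_z=\{i\in[2k]:z_i\in D\}$. The *type* of $z$ is
$$\tau(z)=\{D|_z:D\in\mathcal D\}.$$
This is a set system on $[2k]$ of VC dimension at most $d$. By (F1), the number of types is at most
$$2^{2k(2ek/d)^d}\le\exp\big((2/\delta)^{O(d)}\big),\tag{4}$$
which does not depend on $n$.

Write $z=(x,y)$ with $x,y\in V^k$. We will replace $y$ by other tuples that give the same type. The most that a set $D$ can lose in such a replacement is
$$\ell_D(x,y)=\max_{y':\ \tau(x,y')=\tau(x,y)}\big|\{j\in[k]:y_j\in D,\ y'_j\notin D\}\big|.$$
We bound this loss by the double sampling method of [24, 15]. We count traces only on the positions that lie in $D$, and so no factor $\log(1/\delta)$ appears.

**Lemma 5.** *Let $p$ be a distribution and let $D\in\mathcal D$ have $p(D)\ge\delta$. If the entries of $x$ and $y$ are drawn independently from $p$, then $\mathbb E\,\ell_D(x,y)\le k\,p(D)/100$.*

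*Proof.* Let $z=(x,y)$, $T=D|_z$ and $\mathcal U(z)=\{T\setminus T':T'\in\tau(z)\}$. Suppose that $y'$ attains the maximum defining $\ell_D$. Then $T'=D|_{(x,y')}$ belongs to $\tau(z)$. The set $T\setminus T'$ has size $\ell_D(x,y)$ and lies in $H=\{k+1,\dots,2k\}$. Thus
$$\ell_D(x,y)\le\log_2\sum_{U\in\mathcal U(z)}2^{|U|}\,\mathbf 1[U\subseteq H].$$

Permuting the entries of $z$ preserves its distribution and permutes $\mathcal U(z)$ accordingly. So the expectation of the right side does not change if $H$ is replaced by a uniformly random $k$-subset of $[2k]$, independent of $z$. Such a subset contains a given $U$ with probability at most $2^{-|U|}$. Jensen's inequality, applied for each fixed $z$, gives $\mathbb E\,\ell_D\le\mathbb E\log_2|\mathcal U(z)|$.

The size of $\mathcal U(z)$ is the number of traces of $\tau(z)$ on $T$. By (F1) with $\xi=1/600$, we have $\log_2|\mathcal U(z)|\le10d+|T|/400$. Since $\mathbb E|T|=2kp(D)$ and $kp(D)\ge2000d$, the lemma follows. ∎

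The next lemma is the heart of the proof. It replaces a distribution by two measures. The first lives on a much smaller set, taken from a short list. The second lives on all of $V$, but only its very heavy sets matter. The statement is in the spirit of container theorems [7, 23], and the greedy step is modelled on the sunflower argument of Erdős and Rado [13].

**Lemma 6.** *There is an absolute constant $C$ such that in deterministic time $(2n)^{O(d/\delta)}$ one can construct a list $\mathcal W$ of at most $n^{Cd/\delta}$ nonempty subsets of $V$ with the following properties.*

1. *Each $W\in\mathcal W$ has $|W|\le\exp\big((2/\delta)^{Cd}\big)\,n^{3/4}$.*
2. *For every distribution $p$ on $V$ there are a set $W\in\mathcal W$, a measure $q$ on $W$ and a measure $r$ on $V$ such that, for all $D\in\mathcal D$,*
$$p(D)\ge\delta\quad\Longrightarrow\quad q(D)\ge0.9\,\delta\ \text{ or }\ r(D)\ge100\,\delta.$$

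*Proof.* We first construct $\mathcal W$, without reference to $p$. Put $s=\lceil n^{2/3}\rceil$.

*The greedy step.* For each $x\in V^k$ and each type $\tau$ of the form $\tau(x,y)$, run the following process. Start with $B=\emptyset$ and an empty list $L_I$ for every nonempty $I\subseteq[k]$. Look for a tuple $y$ with $\tau(x,y)=\tau$ such that $I=\{j:y_j\notin B\}$ is nonempty and $|L_I|<s$. If there is one, append it to $L_I$, add all its entries to $B$, and repeat.

The process stops after at most $2^ks$ rounds. Let $B(x,\tau)$ be the final set $B$, which has at most $k2^ks$ points. Put $B(x)=\bigcup_\tau B(x,\tau)$.

For an arbitrary pair $(x,y)$ define
$$I(x,y)=\{j:y_j\notin B(x,\tau(x,y))\}.$$
Suppose that $I=I(x,y)$ is nonempty. Since the process for $x$ and $\tau(x,y)$ has stopped, its list $L_I$ has $s$ members. For $j\in I$, the $j$th entries of these members are distinct, because each was outside $B$ when its tuple was appended. Let $E_j(x,y)$ be the set of these $s$ entries.

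*The list.* Apply (F3), with $\eta=s/(100n)$, to all the sets $E_j(x,y)$ and their intersections with the members of $\mathcal D$. There are $(2n)^{O(k)}$ such sets. We obtain a distribution $\mu$ whose support $R$ has size $O(n^{2/3}k\log(2n))=O(kn^{3/4})$.

For $E=E_j(x,y)$, let $\rho_E$ be the restriction of $\mu$ to $E$, multiplied by $n/(1.01s)$. Then $\rho_E$ is supported on $R$, has mass at most $1$, and satisfies
$$\rho_E(D)\ge\frac{|E\cap D|/s-0.01}{1.01}\ge0.98-\frac{|E\setminus D|}{s}\qquad(D\in\mathcal D).\tag{5}$$

Put $a=10^4$, and let $\mathcal W$ consist of the sets
$$R\cup B(x^1)\cup\dots\cup B(x^a),\qquad x^1,\dots,x^a\in V^k.$$
The list has length $n^{ak}$, and property 1 follows from (4). Exhaustive search carries out the construction in time $(2n)^{O(k)}$.

*Moving mass to $R$.* Now fix $p$, and draw the entries of $x$ and $y$ independently from $p$. Abbreviate $I=I(x,y)$ and $E_j=E_j(x,y)$, and let $\mathbf e_v$ be the unit mass at $v$. Define
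$$q_0=\mathbb E\Big[\frac1k\sum_{j\in I}\rho_{E_j}\Big],\qquad p_0=\mathbb E\Big[\frac1k\sum_{j\in[k]\setminus I}\mathbf e_{y_j}\Big].$$
The sum $q_0+p_0$ has mass at most $1$, and $q_0$ is supported on $R$.

Let $D\in\mathcal D$ have $p(D)\ge\delta$. For a given pair $(x,y)$ put $J=\{j\in I:y_j\in D\}$. If $J$ is nonempty, then $\sum_{j\in J}|E_j\setminus D|/s$ is the average of $|\{j\in J:y'_j\notin D\}|$ over $y'\in L_I$. Every such $y'$ has $\tau(x,y')=\tau(x,y)$, so this average is at most $\ell_D(x,y)$. By (5),
$$\sum_{j\in I}\rho_{E_j}(D)\ge0.98\,|J|-\ell_D(x,y),$$
and this also holds when $J$ is empty. Add the contribution of the positions outside $I$, take expectations, and use Lemma 5. The result is
$$q_0(D)+p_0(D)\ge0.98\,p(D)-\tfrac1k\,\mathbb E\,\ell_D\ge0.97\,\delta.\tag{6}$$
The measures $q_0$ and $p_0$ do not depend on $D$, so (6) holds for all these sets $D$ at once.

*Capturing most of $p_0$.* For $v\in V$ let $\pi(v)=\Pr_x[v\in B(x)]$. If $j\notin I(x,y)$ then $y_j\in B(x)$. As $x$ and $y_j$ are independent,
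$$p_0(v)\le p(v)\,\pi(v).$$
Choose $x^1,\dots,x^a$ as independent copies of $x$, and let $W$ be the corresponding member of $\mathcal W$. Then
$$\mathbb E\,p_0(V\setminus W)\le\sum_vp(v)\,\pi(v)\,(1-\pi(v))^a\le\frac1a.$$
Fix $W\in\mathcal W$ with $p_0(V\setminus W)\le1/a$, and set
$$q=q_0+p_0|_W,\qquad r=a\cdot p_0|_{V\setminus W}.$$
Both have mass at most $1$, and $q$ is supported on $W$. If $p(D)\ge\delta$ and $r(D)<100\delta$, then $p_0(D\setminus W)<0.01\delta$, and (6) gives $q(D)\ge0.96\delta$. ∎

### 3.3 Universal Lists of Transversals

Call a list of subsets of $V$ *$\delta$-universal* if it contains a $\delta$-transversal for every distribution on $V$. Such a list also serves every measure, since a measure can be increased to a distribution.

We build one by applying Lemma 6 recursively. The quantity to follow is $(\ln n)/\delta$. It is multiplied by about $0.75/0.9$ in the subproblem for $q$, and by $1/100$ in the subproblem for $r$. These two factors sum to less than $1$.

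**Theorem 7.** *A system of VC dimension at most $d$ on $n$ points has a $\delta$-universal list of length $\exp((2/\delta)^{O(d)})\,n^{O(d/\delta)}$, all of whose members have size at most $d\,(2/\delta)^{O(1)}$. The list can be constructed deterministically in time $\exp((2/\delta)^{O(d)})\,n^{O(d/\delta)}$.*

*Proof.* Let $C\ge2$ be large enough for both Lemma 6 and (F2). Let $t_0$ be the least nonnegative integer with $0.9^{t_0}\le\delta$, and put
$$\delta_*=0.9^{t_0}\delta\ge0.9\,\delta^2,\qquad\Lambda=\ln(2/\delta_*),\qquad G=(2/\delta_*)^{Cd}.$$

For nonempty $U\subseteq V$, an integer $0\le t\le t_0$ and $\eta\ge0.9^{t_0-t}\delta$, define a list $\mathcal S_t(U,\eta)$, with repetitions allowed, as follows.

* If $\eta>1$, the list consists of the empty set.
* If $\eta\le1$ and $t=0$, it consists of all tuples of $\lfloor Cd\Lambda/\eta\rfloor$ points of $U$, viewed as sets.
* Otherwise, apply Lemma 6 with parameter $\eta$ to the trace of $\mathcal D$ on $U$, obtaining $\mathcal W$. List all unions
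$$S\cup S',\qquad W\in\mathcal W,\quad S\in\mathcal S_{t-1}(W,0.9\eta),\quad S'\in\mathcal S_{t-1}(U,100\eta).$$

By induction, $\mathcal S_t(U,\eta)$ is $\eta$-universal for the trace of $\mathcal D$ on $U$. The first case is trivial and the second is (F2). In the third, take $W,q,r$ from Lemma 6. The union of a $0.9\eta$-transversal for $q$ and a $100\eta$-transversal for $r$ is an $\eta$-transversal for $p$.

We claim that whenever $h\ge\max\{\ln|U|,\ 20G(5/4)^t\}$,
$$\ln|\mathcal S_t(U,\eta)|\le\frac{Cdh}{\eta}\big(10+0.9^t\Lambda\big).\tag{7}$$
This is immediate in the first two cases. In the third, every $W\in\mathcal W$ has $\ln|W|\le0.75h+G\le0.8h$. So the induction hypothesis applies to $W$ with $0.8h$ in place of $h$, and to $U$ with $h$. It gives
$$\ln|\mathcal S_t(U,\eta)|\le\frac{Cdh}{\eta}\Big[1+\Big(\frac{0.8}{0.9}+\frac1{100}\Big)\big(10+0.9^{t-1}\Lambda\big)\Big].$$
Since $0.8/0.9+1/100<0.9$, this proves (7).

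The required list is $\mathcal S_{t_0}(V,\delta)$. Apply (7) with
$$h_0=\ln n+20G(5/4)^{t_0}\le\ln n+(2/\delta)^{O(d)}.$$
As $0.9^{t_0}\Lambda\le\delta\ln(2/(0.9\delta^2))\le2$, the logarithm of the length is at most $12Cdh_0/\delta$, as required. Each member is a union of at most $2^{t_0}$ sets of size at most $Cd\Lambda/\delta_*$, so it has size at most $d(2/\delta)^{O(1)}$.

For the running time, note that all the lists are nonempty. By induction, computing $\mathcal S_t(U,\eta)$ therefore takes at most $3^t|\mathcal S_t(U,\eta)|$ calls. The ratio $h/\eta$ never increases along the recursion, so each use of Lemma 6 takes time $\exp(O(dh_0/\delta))$. No intermediate list is longer than the final one. Hence the total time is $\exp(O(dh_0/\delta))$. ∎

### 3.4 Constructing the $\epsilon$-Net

It remains to cluster the rows by their traces on a transversal, as in [1, 9].

*Proof of Theorem 3.* Take $V$ and $\mathcal F$ from Lemma 4. The algorithm need not be told $d$, since exhaustive search finds the VC dimension of $\mathcal F$ in time $|V|^{O(d)}\mathrm{poly}(m)$.

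Let $\mathcal D=\{F_i\setminus F_{i'}:i,i'\in[m]\}$. By (F1), this system has at most $(10e)^{2d}<2^{10d}$ traces on $10d$ points, so its VC dimension is less than $10d$. Let $\mathcal S$ be the $\epsilon/4$-universal list for $\mathcal D$ given by Theorem 7.

For each $S\in\mathcal S$, put rows $i$ and $i'$ in the same class if $F_i\cap S=F_{i'}\cap S$. Since $|S|\le d(2/\epsilon)^{O(1)}$, there are at most $(2/\epsilon)^{O(d)}$ classes by (F1). Output every vector in $\mathbb R^m$ that is constant on each class and whose entries are multiples of $\epsilon$ in $[-2,2]$. This gives at most $\exp((2/\epsilon)^{O(d)})$ vectors for each $S$. As $|V|=n\lceil4/\epsilon\rceil$, the total size and running time are as stated.

Now let $Ap\in\mathrm{conv}(A)$, and choose $S\in\mathcal S$ that is an $\epsilon/4$-transversal for $\bar p$. If $i$ and $i'$ are in the same class, then $S$ misses both $F_i\setminus F_{i'}$ and $F_{i'}\setminus F_i$. Both sets therefore have measure less than $\epsilon/4$, and $|\bar p(F_i)-\bar p(F_{i'})|<\epsilon/4$. By (3), $|(Ap)_i-(Ap)_{i'}|\le\epsilon$.

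So on each class the entries of $Ap$ lie in a subinterval of $[-1,1]$ of length at most $\epsilon$. The multiple of $\epsilon$ nearest to its midpoint is within $\epsilon$ of all of them. Thus one of the output vectors is within $\epsilon$ of $Ap$. ∎

## 4 Bounds without the Large Factor

The first factor in Theorem 3 dominates unless $n$ is very large. This section gives two bounds that are useful for smaller $n$.

### 4.1 Fixed VC Dimension

If the constant in the exponent may depend on $d$, the types of Section 3.2 can be replaced by an ordering with few crossings. We need two more facts about a system of VC dimension at most $d$ on $u$ points, where $d\ge2$. Put $c=2^{-d-2}$.

* **(F4)** In polynomial time the points can be ordered so that every set separates $O_d(u^{1-2c})$ consecutive pairs. This is the spanning path theorem of Chazelle and Welzl [12], in the form given in [20, Chapter 5], combined with Assouad's bound $2^{d+1}$ on the dual VC dimension [6].
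* **(F5)** ([22, 19].) Every distribution agrees to within $\eta$, on all sets, with the uniform distribution on a multiset of $O_d(\eta^{-2d/(d+1)})$ points. The weighted statement follows from the uniform one by approximating the weights by rationals and duplicating points.

**Theorem 8.** *Fix $d\ge2$. Every $A\in[-1,1]^{m\times n}$ with $\mathrm{VC}(A)\le d$ satisfies*
$$\ln N_\epsilon(A)=O_d\big(\epsilon^{-1}\ln n+\epsilon^{-2d/(d+1)}\ln(2/\epsilon)\big).$$
*An $\epsilon$-net can be listed deterministically in time $\mathrm{poly}(m)$ times the exponential of such a bound.*

*Proof.* Take $V$ and $\mathcal F$ from Lemma 4. We first describe one reduction step, with accuracy $0<\eta\le1$, on a set $U\subseteq V$ of $u$ points.

Order $U$ by (F4) and cut it into consecutive blocks of $\lceil u^c\rceil$ points, the last possibly shorter. For $F\in\mathcal F$ let $Z(F)$ be the union of the blocks that meet both $F$ and its complement. Then $|Z(F)|=O_d(u^{1-c})$. Consider the sets $W$ that consist of the first point of every block together with at most $1/\eta$ of the sets $Z(F)$. There are $(2u)^{O(d/\eta)}$ of them, and each has size $O_d(u^{1-c}/\eta)$.

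Given a distribution $p$ on $U$, start with $Z=\emptyset$. While some $F$ has $p(Z(F)\setminus Z)>\eta$, add $Z(F)$ to $Z$. This happens fewer than $1/\eta$ times. Then move the mass of each block outside $Z$ to its first point. The new distribution is supported on one of the sets $W$. The measure of any $F$ has changed by at most $p(Z(F)\setminus Z)\le\eta$.

We iterate this step, starting from $V$ and branching over all choices of $W$. Put
$$h_i=(1-c/2)^i\ln|V|,\qquad\eta_i=(c\epsilon/32)(1-c/4)^i.$$
Perform step $i=0,1,\dots$, with accuracy $\eta_i$, as long as $h_i>\max\{\epsilon h_0,\ C_d\ln(2/\epsilon)\}$, where $C_d$ is a large constant. In such a step $\eta_i\ge c\epsilon^2/32$. Hence $\ln|U|\le h_i$ implies
$$\ln|W|\le(1-c)h_i+O_d(\ln(2/\epsilon))\le h_{i+1}.$$
The total error is at most $\sum_i\eta_i\le\epsilon/8$. The logarithm of the number of branches is $\sum_iO(dh_i/\eta_i)=O_d(h_0/\epsilon)$.

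In each final set, list all multisets of at most the size given by (F5) for $\eta=\epsilon/8$. The logarithm of their number is
$$O_d\big(\epsilon^{-2d/(d+1)}(\epsilon h_0+\ln(2/\epsilon))\big).$$
For each multiset, with uniform distribution $q$, output the vector $(2q(F_i)-1)_{i\in[m]}$. Every $\bar p$ agrees with some such $q$ to within $\epsilon/4$ on $\mathcal F$, so by (3) the output is an $\epsilon$-net. Since $h_0\le\ln n+\ln(5/\epsilon)$, the size and time bounds follow. ∎

### 4.2 Enumeration in Terms of the Cover Number

Any upper bound on the cover number can be made algorithmic, with a small loss in scale. The idea is to form long averages by repeated doubling and to discard near-duplicates along the way, much as in approximation schemes for subset sum [16].

**Theorem 9.** *Let $A\in[-1,1]^{m\times n}$, $L=\lceil\log_2(8\epsilon^{-2}\ln(4m))\rceil$ and $\sigma=\epsilon/(4L+4)$. An $\epsilon$-net for $A$ can be listed deterministically in time $N_\sigma(A)^3\,\mathrm{poly}(m,n,L)$.*

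*Proof.* To *prune* a list of vectors, scan it and keep a vector if its distance from each vector already kept exceeds $2\sigma$. Let $P_0$ be the pruned list of columns. Let $P_{i+1}$ be the pruned list of all $(u+v)/2$ with $u,v\in P_i$.

Each $P_i$ lies in $\mathrm{conv}(A)$, and a ball of radius $\sigma$ contains at most one of its points. So $|P_i|\le N_\sigma(A)$, which gives the time bound.

By induction, every average of $2^i$ columns, with repetitions allowed, is within $2\sigma(i+1)$ of $P_i$. By Hoeffding's inequality and a union bound over the rows, every point of $\mathrm{conv}(A)$ is within $\epsilon/2$ of an average of $2^L$ columns. Hence $P_L$ is an $\epsilon$-net. ∎

For example, if $A$ is entrywise within $\sigma/2$ of a matrix of rank $r$, then $N_\sigma(A)\le O(1/\sigma)^r$ [4]. Theorem 9 then runs in time $(1/\sigma)^{O(r)}\mathrm{poly}(m,n,L)$ without being given the approximating matrix. The question of finding such an algorithm, with $\epsilon$ in place of $\sigma$, is raised in [3].

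## 5 Lower Bounds

We now show that the exponent in Theorem 3 is optimal, that its first factor must be large, and that Theorem 8 is nearly tight. As in [3, Section 5], we use averages of columns over well-separated sets. For a $k$-set $S\subseteq[n]$, let $v_S$ be the average of the columns indexed by $S$. If the vectors $v_S$ of a family have pairwise distances greater than $2\epsilon$, then $N_\epsilon(A)$ is at least the size of the family.

**Claim 10.** *For $1\le t\le k\le n$ there is a family of at least $(n/2k)^k\,n^{-(t-1)}$ $k$-subsets of $[n]$ such that $|S\setminus S'|\ge t$ for all distinct members $S,S'$.*

*Proof.* Choose the sets greedily. There are at least $(n/k)^k$ candidates. Each choice rules out at most $\binom k{t-1}\binom n{t-1}\le2^kn^{t-1}$ of them, including itself. ∎

### 5.1 The Exponent

**Theorem 11.** *If $\epsilon\le1/4$ and $n\ge(2d/\epsilon)^2$, there is a sign matrix $A$ with $n$ columns, $\mathrm{VC}(A)\le d$ and $N_\epsilon(A)\ge n^{d/(4\epsilon)}$.*

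*Proof.* Let the rows be all sign vectors with exactly $d$ entries equal to $1$. Clearly $\mathrm{VC}(A)\le d$. Apply Claim 10 with $k=\lceil d/\epsilon\rceil-1$ and $t=d$. For distinct members $S,S'$, take a row whose positive entries all lie in $S\setminus S'$. In this row $v_S$ and $v_{S'}$ differ by $2d/k>2\epsilon$. The family has at least $n^{k/2-d+1}\ge n^{d/(4\epsilon)}$ members. ∎

### 5.2 The First Factor

The next theorem refines the random matrix argument of [3, Lemma 23] by keeping track of $\epsilon$.

**Theorem 12.** *Let $\epsilon\le1/400$ and $(d/\epsilon^2)^4\le n\le\exp(\epsilon^22^{d/2}/d)$. There is a sign matrix $A$ with $n$ columns, $\mathrm{VC}(A)\le d$ and $N_\epsilon(A)\ge n^{\Omega(d/\epsilon^2)}$.*

*Proof.* Let $A$ be a uniformly random sign matrix with $2^d$ rows, so that $\mathrm{VC}(A)\le d$. Put $k=\lfloor d/(200\epsilon^2)\rfloor$, and note that $\epsilon k\ge1$. Claim 10 with $t=\lceil k/2\rceil$ gives a family of at least $n^{k/4}$ sets.

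For distinct members $S,S'$, the coordinates of $k(v_S-v_{S'})$ are independent. Each is a sum of $w=|S\triangle S'|\ge k$ independent signs, and $w$ is even. For an integer $0\le u\le w/8$, such a sum is at least $2u$ with probability at least $\frac1{15}e^{-16u^2/w}$ [21, Proposition 7.3.2].

Take $u=\lfloor\epsilon k\rfloor+1\le2\epsilon k$. Then a given coordinate of $v_S-v_{S'}$ exceeds $2\epsilon$ with probability at least
$$\tfrac1{15}e^{-64\epsilon^2k}\ge\tfrac1{15}2^{-d/2}.$$
So $\|v_S-v_{S'}\|_\infty\le2\epsilon$ with probability at most $\exp(-2^{d/2}/15)$. There are at most $n^{2k}\le\exp(2^{d/2}/100)$ pairs, and a union bound completes the proof. ∎

Suppose that $N_\epsilon(A)\le f(d,\epsilon)\,n^{Cd/\epsilon}$ holds whenever $\mathrm{VC}(A)\le d$. Fix $\epsilon$ small in terms of $C$, let $d$ be large, and take the largest $n$ allowed in Theorem 12. Then $f(d,\epsilon)\ge\exp(\Omega(2^{d/2}))$. The doubly exponential dependence on $d$ in Theorem 3 is therefore necessary.

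### 5.3 Fixed VC Dimension

**Theorem 13.** *Fix $d\ge2$. For sufficiently small $\epsilon$ and all $n\ge(2d/\epsilon)^2$, there is a sign matrix $A$ with $n$ columns, $\mathrm{VC}(A)\le d$ and*
$$\ln N_\epsilon(A)=\Omega_d\big(\epsilon^{-1}\ln n+\epsilon^{-2d/(d+1)}\big).$$

*Proof.* It suffices to obtain each term separately, and Theorem 11 gives the first. For the second we use the standard eigenvalue argument for projective spaces.

Let $q$ be a prime. Let $A$ be the $\pm1$ incidence matrix of hyperplanes and points in the projective space of dimension $d$ over $\mathbb F_q$. It is square, of order $n_0$ with $q^d\le n_0\le2q^d$. Among any $d+1$ points of a hyperplane, one lies in the span of the others. Hence $\mathrm{VC}(A)\le d$.

The number of hyperplanes through one point exceeds the number through two distinct points by $q^{d-1}$. So $\|Ax\|_2^2=4q^{d-1}\|x\|_2^2$ whenever the entries of $x$ sum to zero. Greedily choose $2^{\Omega(n_0)}$ sets of size $\lfloor n_0/2\rfloor$ whose pairwise symmetric differences have size at least $n_0/10$. For any two of them,
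$$\|v_S-v_{S'}\|_\infty\ge n_0^{-1/2}\|v_S-v_{S'}\|_2=\Omega(q^{-(d+1)/2}).$$
This exceeds $2\epsilon$ for a suitable prime $q=\Theta(\epsilon^{-2/(d+1)})$. Then $n_0=\Theta_d(\epsilon^{-2d/(d+1)})$, which is at most $n$ for small $\epsilon$. Repeat columns to obtain exactly $n$ of them. ∎

## 6 Conclusion and Open Problems

For $\epsilon\le1/4$ and $n$ large in terms of $d$ and $\epsilon$, the largest cover number of a matrix with $n$ columns and VC dimension at most $d$ is $n^{\Theta(d/\epsilon)}$. A net of size $n^{O(d/\epsilon)}$ can be listed deterministically, which gives corresponding running times for approximate Nash equilibria and densest rectangles.

Three questions remain. Can the first factor in Theorem 3 be reduced to $\exp(2^{O(d)}\mathrm{poly}(1/\epsilon))$ while keeping an absolute constant in the exponent of $n$? Does the exponent $O(d/\epsilon)$ persist when $d$ is the fat-shattering dimension at a scale proportional to $\epsilon$? Finally, can $\sigma$ in Theorem 9 be taken to be a constant multiple of $\epsilon$?

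## References

1. N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. In *NeurIPS*, 2019.
2. N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
3. N. Alon, T. Lee, and A. Shraibman. The cover number of a matrix and its algorithmic applications. In *APPROX/RANDOM*, pages 34–47, 2014.
4. N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.
5. N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.
6. P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33, 1983.
7. J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28, 2015.
8. S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296, 2014.
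9. R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, and Z. S. Wu. Private query release assisted by public data. In *ICML*, 2020. arXiv:2004.10941.
10. M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
11. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.
12. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.
13. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.
14. N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
15. D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.
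16. O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22, 1975.
17. J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for $\epsilon$-nets. *Discrete Comput. Geom.*, 7, 1992.
18. R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.
19. J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13, 1995.
20. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
21. J. Matoušek and J. Vondrák. *The Probabilistic Method*. Lecture notes, Charles University, 2008.
22. J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.
23. D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201, 2015.
24. V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.
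25. Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms*, 14, 2018. arXiv:1207.4382.
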